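\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathbf{W}}\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}}\newcommand{\mS}{\mathbf{S}}
\newcommand{\h}{\mathbf{h}}\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\vf}{\mathbf{f}}
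\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vth}{\bm{\vartheta}}\newcommand{\vtau}{\bm{\tau}}

\begin{document}
\title{Achieving Minimax Local Regret with Simple RNNs\\ in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simple recurrent neural networks (SRNNs) can be trained online by descending the average of the last $w$ losses. Vural et al.\ proved that their windowed gradient method, WOGD, has local regret $O(T/w)$ over $T$ rounds, at a cost per round that is linear in $w$. General nonconvex methods reach $O(T/w^2)$, but at a much higher cost. We show that for SRNNs this conflict between regret and time essentially disappears. For every fixed $\delta>0$, we give a deterministic algorithm that has regret $O(T/w^{2-\delta})$ within the total running time of WOGD, and regret $O(T/w^2)$ with $O(w^{1+\delta})$ amortized operations per round. The constants are polynomial in the size of the network. For a fixed network, a second algorithm has regret $O(T/w^2)$ with only polylogarithmically many operations in every round. We then prove a lower bound that uses SRNN losses only. For long windows, it determines the minimax local regret within a factor of $8$ for every hidden size, input size and spectral bound, and the factor tends to $1$ for wide networks. Finally, we show that WOGD itself can suffer regret $\Omega(T/w)$.
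\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In online regression, a learner predicts the entries of a signal one at a time and revises its model after each of them. Recurrent networks suit this task because their state summarizes the past inputs. The simplest one is the Elman network~\cite{Elman}, also called the simple RNN (SRNN).

The loss of an SRNN is not convex in the hidden layer weights. Training on arbitrary data is therefore assessed by the \emph{local regret}~\cite{HSZ}, which adds up the squared projected gradients of the average of the last $w$ losses. Vural et al.~\cite{Vural} analyzed an algorithm, WOGD, that takes one projected gradient step on this average per round. Suppose that the network has $n_h$ hidden units and $n_x$ inputs, and that its weight matrices have spectral norm at most $\lambda<1$. With the largest learning rate it permits, their main result~\cite[Theorem 2]{Vural} reads
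\begin{equation}\label{eq:old}
R_w(T)\le \frac{64\,n_h\max\{n_h,n_x\}}{(1-\lambda)^3}\Big(\frac{T}{w}+1\Big).
\end{equation}
A round of WOGD is one backward pass over the window, which takes $\Theta(wD)$ operations for $D=n_h(n_h+n_x)$ weights.

This leaves two questions: what is the smallest possible local regret of an SRNN, and how close to it can one get in the running time of WOGD? We show that, for long windows, the answer to the first question is
\begin{equation}\label{eq:rate}
\Theta\bigg(\frac{n_hn_x}{(1-\lambda)^2}\Big(1+\min\Big\{\frac{1}{(1-\lambda)^2},\Big(\frac{n_h}{n_x}\Big)^{2/3}\Big\}\Big)\frac{T}{w^2}\bigg)
\end{equation}
with absolute constants. The running time of WOGD suffices to come within a factor $w^{o(1)}$ of (\ref{eq:rate}). Once $w$ is large enough in terms of the network, (\ref{eq:rate}) itself is attained in much less time.

\subsection{Prior Art and Comparison}
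Apart from~\cite{Vural}, the closest work is that of Hazan, Singh and Zhang~\cite{HSZ}. They repeat projected gradient steps until the window average is $O(1/w)$-stationary. This gives regret $O(T/w^2)$ for smooth losses, with $O(w^2)$ gradients of individual losses per round on average. Without constraints, they reduce the count to $O(w^{5/3})$ by variance reduction. The later finite-sum rate of~\cite{Spider}, used in the same way, would still leave the exponent at $3/2$. The inner loop approach has been extended to composite losses~\cite{HMC} and to difference-of-convex compositions~\cite{JPX}, the latter again with $O(w)$ passes over the window per round.\footnote{Theorem 3.2 in the arXiv version of~\cite{HMC} states a total of $O(w^2)$ inner steps, independently of $T$. Such a count cannot hold for arbitrarily long horizons. If $w$ is large and the loss on $[-1,1]$ switches between $(x-1)^2$ and $(x+1)^2$ every $w$ rounds, then the iterate must move after every switch.} Guan et al.~\cite{Guan} showed that, for general smooth losses, methods with one window gradient per round are strictly worse than methods with an inner loop. Other stationarity-based regrets appear in~\cite{Aydore,Hallak}. We keep the regret of~\cite{Vural} unchanged, and Table~\ref{tab} compares the resulting guarantees.

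The lower bound $\Omega(T/w^2)$ of~\cite{HSZ} uses linear losses with random signs. It does not apply to SRNN losses and does not involve the network parameters. Our lower bound also uses random signs. Its new ingredient is a data stream that forces every learner to play near the most sensitive weights of the network.

Our main algorithm takes its inner loop and its telescoping argument from~\cite{HSZ}, and combines them with ideas from offline high-order optimization. There, Taylor models of order $p$ find an $\epsilon$-stationary point with $O(\epsilon^{-(p+1)/p})$ evaluations~\cite{Birgin}, and derivative information can be reused over many steps~\cite{Lazy,ZSS}. The optimal finite-sum oracle complexity is known for each fixed $p$~\cite{ZhouGu,Wu}. The bound in~\cite{Wu} is for unconstrained problems and treats the global minimization of the nonconvex model as free. We count all operations, including those that build and descend the model, and we allow $p$ to grow with $w$.

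To do so, we bound the derivatives of all orders uniformly in time. First-order and second-order bounds and truncation estimates for contractive RNNs are given in~\cite{MillerHardt,Vural}, and analyticity in the inputs is studied in~\cite{GO}. The device of extending a contraction to a complex neighborhood is known from hidden Markov models~\cite{HanMarcus}. We compute the models by standard Taylor arithmetic~\cite{GW}, whose first-order case is real-time recurrent learning~\cite{RTRL}. Our second algorithm summarizes the data by polynomial coefficients, as was done in~\cite{PASS} for generalized linear models.

\begin{table}[t]
\centering
\caption{Dependence on $T$ and $w$ for a fixed network.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Local regret & Cost per round\\
\midrule
WOGD~\cite{Vural} & $T/w$ & $w$\\
Inner gradient loop~\cite{HSZ} & $T/w^2$ & $w^2$, amortized\\
Variance reduction~\cite{HSZ} (randomized, no constraints) & $T/w^2$ & $w^{5/3}$, amortized\\
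\midrule
Theorem~\ref{th:main}, part 1 & $T/w^2$ & $w^{1+o(1)}$, amortized\\
Theorem~\ref{th:main}, part 2 & $T/w^{2-o(1)}$ & $w$, amortized\\
Theorem~\ref{th:long} & $T/w^2$ & $(\log w)^{O(D)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
We establish the following results.
\begin{itemize}
\item We raise the exponent of $w$ in (\ref{eq:old}) from $1$ to $2-o(1)$ without increasing the order of the total running time. The same algorithm attains (\ref{eq:rate}) for every $w$ in almost linear amortized time (Theorem~\ref{th:main}).
\item For a fixed network, we attain (\ref{eq:rate}) in polylogarithmic time per round. The weights played are also within $3n_h/w$ of the \emph{global} minimum value of the window loss (Theorem~\ref{th:long}).
\item We prove that (\ref{eq:rate}) is optimal for long windows, in all of its parameters (Theorem~\ref{th:lower}).
\item We prove that the order $T/w$ is exact for WOGD, so the improvement requires a different algorithm (Theorem~\ref{th:wogd}).
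\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:model} fixes the network and the model of computation. Section~\ref{sec:alg} develops the two algorithms, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} discusses what remains open. The proofs are collected in the appendices.

\section{Model and Problem Definition}\label{sec:model}
We write $\norm{\cdot}$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix. The Frobenius norm is $\norm{\cdot}_F$, the standard basis vectors are $\e_i$, and scalar functions act on vectors entrywise.

We use the setting of~\cite{Vural}. The data of round $t$ are an input $\x_t\in[-1,1]^{n_x}$, a target $d_t\in[-\sqrt{n_h},\sqrt{n_h}]$, and output weights $\vth_t\in\mathbb{R}^{n_h}$ with $\norm{\vth_t}\le1$. The network is\footnote{The upper bounds also hold for any fixed $\h_0\in[-1,1]^{n_h}$ if the number $\xi$ below is replaced by $1$ in the definition of $G$.}
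\begin{equation}\label{eq:model}
\h_0=\mathbf{0},\qquad \h_t=\tanh(\W\h_{t-1}+\U\x_t),\qquad \hat d_t=\vth_t^T\h_t .
\end{equation}
We fix $\lambda\in(0,1)$ and put $\gamma=1-\lambda$, $n=n_h+n_x$ and $D=n_hn$. The pair $(\W,\U)$ is regarded as one vector $\z\in\mathbb{R}^D$, which is restricted to
\[
\K=\{(\W,\U):\norm{\W}\le\lambda,\ \norm{\U}\le\lambda\}.
\]
A \emph{run} is an execution of (\ref{eq:model}) from the zero state on some finite sequence of admissible inputs. Its states are functions of $\z$.

We measure time in exact real arithmetic. Arithmetic operations, comparisons and elementary scalar functions have unit cost. The Euclidean projection $\Pi_\K$ clips the singular values of two matrices, and we charge it the customary $O(n_hD)$ operations.

\section{Algorithm Development}\label{sec:alg}
We first define the regret. We then state the regularity properties of the losses and use them to construct the two algorithms.

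\subsection{Online Learning Approach}
In round $t$, the learner chooses $\z_t\in\K$ from the data of the earlier rounds, and then $(\x_t,d_t,\vth_t)$ is revealed. As in~\cite{Vural}, all three may be adversarial. Our upper bounds thus remain valid under any rule for training the output layer. For $1\le w\le T$, let
\[
\ell_t(\z)=\tfrac12\big(d_t-\vth_t^T\h_t(\z)\big)^2,\qquad
L_{t,w}=\frac1w\sum_{s=t-w+1}^{t}\ell_s,\qquad
F_t=\frac1w\sum_{s=t-w+1}^{t-1}\ell_s ,
\]
where $\ell_s=0$ for $s\le0$. The function $F_t$ is the part of $L_{t,w}$ that is known before round $t$. For $\eta>0$, the projected gradient and the local regret are
\begin{equation}\label{eq:regret}
\nabla_{\K,\eta}f(\z)=\frac{\z-\Pi_\K[\z-\eta\nabla f(\z)]}{\eta},\qquad
R_w(T)=\sum_{t=1}^T\norm{\nabla_{\K,\eta}L_{t,w}(\z_t)}^2 .
\end{equation}
Since $\K$ is a product set, this is exactly the regret of~\cite{Vural}. WOGD is the rule $\z_{t+1}=\Pi_\K[\z_t-\eta\nabla L_{t,w}(\z_t)]$. In our algorithms, $\eta$ enters only through the measure (\ref{eq:regret}).

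\subsection{Lipschitz and Analyticity Properties}
The function $\psi(y)=\artanh y-\lambda y$ increases from $0$ to $\infty$ on $[0,1)$. We define $\xi\in(0,1)$ and $G$ by
\begin{equation}\label{eq:G}
\psi(\xi)=\lambda\sqrt{n_x/n_h},\qquad
G=\frac{1+\xi}{\gamma}\sqrt{n_h(n_x+n_h\xi^2)} .
\end{equation}

\begin{lemma}\label{lem:G}
For all $t$ and all $\z\in\K$, we have $0\le\ell_t(\z)\le2n_h$ and $\norm{\nabla\ell_t(\z)}\le G$. Moreover, $\xi^3\le3\sqrt{n_x/n_h}$ and, with absolute constants,
\[
G^2=\Theta\Big(\frac{n_hn_x}{\gamma^2}\big(1+\min\{\gamma^{-2},(n_h/n_x)^{2/3}\}\big)\Big).
\]
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{app:G}.\end{proof}

\begin{remark}
The rate (\ref{eq:rate}) is therefore $\Theta(G^2T/w^2)$. For fixed $n_x$ and $\lambda$, the constant $G^2$ is linear in $n_h$, whereas the constant in (\ref{eq:old}) is quadratic. In all cases, $G^2\le 8n_h\max\{n_h,n_x\}/\gamma^2$.
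\end{remark}

Next, we show that the losses are analytic with a radius that does not shrink as the recursion gets longer. Let
\[
\rho=\sqrt{\frac{\gamma^3}{8n}},\qquad \Lambda=\frac{8\sqrt D}{\gamma},\qquad \beta=\frac{\Lambda}{\rho},\qquad
\Omega=\{\z+\vu:\z\in\K,\ \vu\in\mathbb{C}^D,\ \norm{\vu}<\rho\}.
\]

\begin{theorem}\label{th:an}
The states of every run are holomorphic on $\Omega$. Let $f$ be $1/w$ times a sum of at most $w$ losses of a run.
\begin{enumerate}
\item We have $\norm{\nabla f}\le\Lambda$ on $\Omega$, and $\nabla f$ is $\beta$-Lipschitz on $\K$.
\item Let $q$ be the Taylor polynomial of $f$ of degree $p\ge1$ at $\vc\in\K$. If $\z\in\K$ and $\norm{\z-\vc}\le s\rho$ with $s\le1/2$, then
\[
\norm{\nabla f(\z)-\nabla q(\z)}\le2\Lambda s^p,\qquad |f(\z)-q(\z)|\le\Lambda s^p .
\]
\item If the last $m$ inputs of two runs agree, then their final states differ by at most $2\sqrt{n_h}\,e^{-\gamma m/4}$ on $\Omega$. On $\K$, the Jacobians of these states differ by at most $2\sqrt{n_h}\rho^{-1}e^{-\gamma m/4}$. For the same target and output weights, the gradients of the two final losses differ on $\K$ by at most $4n_h\rho^{-1}e^{-\gamma m/4}$.
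\end{enumerate}
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:an}.\end{proof}

\subsection{Main Algorithm}
The inner loop of~\cite{HSZ} may take on the order of $w$ steps per round, and each step reads the whole window. These steps are very short, however. Their total \emph{length} per round is bounded on average, independently of $w$. By Theorem~\ref{th:an}, one Taylor polynomial of degree $p$ supplies sufficiently accurate gradients over a distance of order $w^{-1/p}$. It is therefore enough to read the window about $w^{1/p}$ times per round.

Algorithm~\ref{alg} implements this idea. It revises the weights once every $k$ rounds, which lets us trade regret for time. To avoid going back to the first round, it replaces $F_t$ by $\tilde F_t$. This is the same sum of losses, computed from the run that starts with the zero state at time $\max\{0,t-w-m\}$. The instruction \textsc{Build} sets $\vc\leftarrow\y$ and computes the Taylor polynomial $q$ of $\tilde F_t$ of degree $p$ at $\vc$. It does so in one forward pass, as described in Proposition~\ref{pr:taylor}.

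\begin{algorithm}[t]
\caption{Windowed Taylor Descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} window $w$, integer order $p\ge1$, integer update period $1\le k\le w$.
\STATE Set $\epsilon=\frac{4kG}{9w}$,\quad $r=\frac\rho2\big(\frac{\epsilon}{8\Lambda}\big)^{1/p}$,\quad $m=\big\lceil\frac4\gamma\log\frac{32n_h}{\rho\epsilon}\big\rceil$,\quad $\y\leftarrow\mathbf{0}$.
\FOR{$t=1,\,k+1,\,2k+1,\dots$ with $t\le T$}
\STATE \textsc{Build}, and set $\y^+\leftarrow\Pi_\K[\y-\nabla q(\y)/\beta]$.
\WHILE{$\beta\norm{\y^+-\y}>\epsilon$}
\STATE Move: $\y\leftarrow\y^+$.
\STATE If $\norm{\y-\vc}>r$, then \textsc{Build}.
\STATE Set $\y^+\leftarrow\Pi_\K[\y-\nabla q(\y)/\beta]$.
\ENDWHILE
\STATE Play $\y^+$ in the rounds $t,\dots,\min\{t+k-1,T\}$, and record their data.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $1\le k\le w\le T$ and $p\ge1$, and put
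\[
A_p=pD\binom{2D+p}{p}\gamma^{-3/2}\log\frac{2D}{\gamma}.
\]
For every data sequence and every $\eta>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_w(T)\le(3k-1)^2G^2\frac{T}{w^2}.
\end{equation}
It performs $O\big(A_pD(w/k)^{1+1/p}\,T\big)$ operations in total, with an absolute implied constant. In particular:
\begin{enumerate}
\item With $k=1$, the regret is at most $4G^2T/w^2$, and the amortized cost per round is $O(A_pDw^{1+1/p})$.
\item With $k=\lceil A_pw^{1/(p+1)}\rceil$, the total cost is $O(wDT)$, as for WOGD, and
\[
R_w(T)\le36A_p^2G^2\frac{T}{w^{2-2/(p+1)}} .
\]
If this value of $k$ exceeds $w$, the same bounds are met by never changing the weights.
\end{enumerate}
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:main}.\end{proof}

\begin{remark}
For fixed $p$, the factor $A_p$ is polynomially bounded in $D$ and $1/\gamma$. We may also let $p$ grow. For $w\ge2$, put $E=\sqrt{\log w\,\log(2D+1)}$ and $p=\lceil E/\log(2D+1)\rceil$. Then $p\le e^E$, $w^{1/p}\le e^E$ and $\binom{2D+p}{p}\le(2D+1)^p\le(2D+1)e^E$. Hence
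\[
A_pw^{1/p}\le (D/\gamma)^{O(1)}e^{3E}=w^{o(1)}\qquad(w\to\infty),
\]
which gives the two entries for Theorem~\ref{th:main} in Table~\ref{tab}.
\end{remark}

\begin{remark}
The running time in Theorem~\ref{th:main} is amortized, as in~\cite{HSZ}. The regret guarantee holds round by round: every term of (\ref{eq:regret}) is at most $(3k-1)^2G^2/w^2$.
\end{remark}

\subsection{Long Windows}
When $w$ is very large, it pays never to reread the window. We cover $\K$ by finitely many balls and keep the Taylor polynomial of $F_t$ at each center, with a degree of order $\log w$. In each round, one loss is added to these polynomials and one is removed. The learner then minimizes the resulting piecewise polynomial by an algebraic method.

\begin{theorem}\label{th:long}
There is a deterministic algorithm that performs at most $\big(D\gamma^{-1}\log(3w)\big)^{O(D)}$ operations in every round and, for every data sequence and every $\eta>0$, satisfies
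\[
R_w(T)\le\Big(1+\frac1w\Big)^2G^2\frac{T}{w^2}
\qquad\text{and}\qquad
L_{t,w}(\z_t)\le\min_{\K}L_{t,w}+\frac{3n_h}{w}\quad\text{for all }t .
\]
\end{theorem}
\begin{proof}The algorithm and the proof are in Appendix~\ref{app:long}.\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now examine how far the regret bounds above and the bound (\ref{eq:old}) can be improved. Both constructions use the adversary's control of $\vth_t$, which is part of the setting of~\cite{Vural}.

\subsection{Arbitrary Learners}
Let $G_0^2=n_h\big(n_x+(n_h-1)\xi^2\big)/\gamma^2$.

\begin{theorem}\label{th:lower}
Fix $n_h,n_x\ge1$, $\lambda\in(0,1)$, $\eta>0$ and $\kappa\in(0,1)$. There are a number $w_0$ and a random data sequence, independent of the learner, with the following property. For all $T\ge w\ge w_0$, every learner, possibly randomized and with unlimited computation, has
\[
\mathbb{E}\,R_w(T)\ge(1-\kappa)\,G_0^2\,\frac{T}{w^2}.
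\]
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
Since $n_x\ge1$, we have $G^2/G_0^2\le(1+\xi)^2(1+\xi^2)<8$. For all sufficiently large $w$, the minimax expected regret therefore lies between $G^2T/(8w^2)$ and $(1+1/w)^2G^2T/w^2$. Together with Lemma~\ref{lem:G}, this proves (\ref{eq:rate}). The same lemma shows that $\xi\to0$ as $n_h/n_x\to\infty$, uniformly in $\lambda$. For wide networks, the leading constant of Theorem~\ref{th:long} is thus asymptotically exact.
\end{remark}

\subsection{WOGD}
\begin{theorem}\label{th:wogd}
Let $n_h=n_x=1$, and fix $\lambda\in(0,1)$ and $\eta\in(0,1]$. There are $c>0$ and $w_0$ such that, for all $w\ge w_0$ and $T\ge2w$, some data sequence gives WOGD regret $R_w(T)\ge cT/w$ from every initial point in $\K$.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:wogd}.\end{proof}

\section{Conclusion}\label{sec:concl}
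We determined the minimax local regret of contractive SRNNs for long windows, up to an absolute constant. It is smaller than the worst-case regret of WOGD by a factor of order $w$. It can be attained in time almost linear in $w$ and, for a fixed network, in time polylogarithmic in $w$.

These results concern worst-case complexity. Our algorithms use higher derivatives, the factor $A_p$ grows quickly with $p$, and the cost in Theorem~\ref{th:long} is exponential in $D$. We do not claim a practical speedup at the window sizes tested in~\cite{Vural}. It remains open whether (\ref{eq:rate}) can be attained with $w\,(D/\gamma)^{O(1)}$ operations per round for all $w$. It would also be useful to have an explicit bound on the threshold $w_0$ of Theorem~\ref{th:lower}, which we obtain by compactness.

\appendices
\section{Preliminaries for the Proofs}
The normal cone of $\K$ at $\z\in\K$ is $\mathcal N(\z)=\{\vv:\ip{\vv}{\z'-\z}\le0\text{ for all }\z'\in\K\}$. We have $\z=\Pi_\K[\y]$ if and only if $\y-\z\in\mathcal N(\z)$, and $\Pi_\K$ is $1$-Lipschitz. We use two further measures of stationarity,
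\[
\res(f;\z)=\min_{\vv\in\mathcal N(\z)}\norm{\nabla f(\z)+\vv},\qquad
\gap(f;\z)=\max_{\z'\in\K}\ip{\nabla f(\z)}{\z-\z'} .
\]
As functions of the vector $\nabla f(\z)$, they are Lipschitz with constants $1$ and $\operatorname{diam}\K$, respectively. Since $\sqrt{n_h}/\gamma\le G\le2\sqrt D/\gamma$, the definitions give
\begin{equation}\label{eq:const}
4\le\frac\Lambda G\le8\sqrt D,\qquad \frac{n_h}{G\rho}\le\sqrt{\frac{8D}{\gamma}},\qquad
\Lambda\rho=\sqrt{8n_h\gamma},\qquad \rho\le\frac\gamma4 .
\end{equation}

For Theorem~\ref{th:long} only, we need the following result of Renegar~\cite[Theorem 1.1]{Renegar}. \emph{Given $s$ real polynomial equations and inequalities of degree at most $d\ge2$ in $j$ unknowns, one can decide whether they have a common real solution with $(sd)^{O(j)}$ arithmetic operations and comparisons.}

\section{Auxiliary Propositions}
The following facts are standard, and we include their short proofs.

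\begin{prop}\label{pr:meas}
Let $f$ be differentiable, $\z\in\K$, $\eta>0$ and $\g=\nabla_{\K,\eta}f(\z)$. Then
\[
\norm{\g}\le\res(f;\z),\qquad \gap(f;\z)\le\big(\eta\norm{\nabla f(\z)}+\operatorname{diam}\K\big)\norm{\g}.
\]
\end{prop}
\begin{proof}
If $\vv\in\mathcal N(\z)$, then $\eta\g=\Pi_\K[\z+\eta\vv]-\Pi_\K[\z-\eta\nabla f(\z)]$, which gives the first claim. For the second, put $\z^+=\z-\eta\g$, so that $\g-\nabla f(\z)\in\mathcal N(\z^+)$. For every $\z'\in\K$,
\[
\ip{\nabla f(\z)}{\z-\z'}=\eta\ip{\nabla f(\z)}{\g}+\ip{\nabla f(\z)}{\z^+-\z'}
\le\eta\ip{\nabla f(\z)}{\g}+\ip{\g}{\z^+-\z'} .\qedhere
\]
\end{proof}

\begin{prop}\label{pr:step}
Let $\nabla f$ be $\beta$-Lipschitz on $\K$, let $\y\in\K$, and let $\norm{\g-\nabla f(\y)}\le\epsilon/4$. Put $\y^+=\Pi_\K[\y-\g/\beta]$ and $s=\norm{\y^+-\y}$. Then
\[
f(\y^+)\le f(\y)-\Big(\frac{\beta s}2-\frac\epsilon4\Big)s,\qquad
\res(f;\y^+)\le2\beta s+\frac\epsilon4 .
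\]
\end{prop}
\begin{proof}
The vector $\vv=\beta(\y-\y^+)-\g$ lies in $\mathcal N(\y^+)$. Testing it against $\y$ gives $\ip{\g}{\y^+-\y}\le-\beta s^2$. By smoothness, $f(\y^+)-f(\y)\le\ip{\g}{\y^+-\y}+\epsilon s/4+\beta s^2/2$, which proves the first claim. The second follows from $\norm{\nabla f(\y^+)+\vv}\le\norm{\nabla f(\y^+)-\g}+\beta s$.
\end{proof}

\begin{prop}\label{pr:taylor}
Let $N=\binom{2D+p}{p}$. Given the Taylor polynomials of degree $p$ of the entries of $\h_{t-1}$ at $\vc$, those of $\h_t$ and $\ell_t$ can be computed with $O(pDN)$ operations. The gradient of such a polynomial can be evaluated at a point with $O(DN)$ operations.
\end{prop}
\begin{proof}
We compute with polynomials in $\z-\vc$ and discard all terms of degree above $p$. Exactly $N$ ordered pairs of monomials have total degree at most $p$. With a fixed table of these pairs, a sum or a product costs $O(N)$. Forming $\W\h_{t-1}+\U\x_t$ takes $O(D)$ sums and products. For each of its $n_h$ entries, we find the first $p+1$ Taylor coefficients of $\tanh$ at the constant term from $\tanh'=1-\tanh^2$, in $O(p^2)=O(pN)$ operations. We then substitute the nonconstant part by Horner's rule, using $p$ products. The loss takes $O(n_h)$ further sums and products. For the last claim, all monomials can be evaluated with $O(N)$ operations, after which each partial derivative costs $O(N)$.
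\end{proof}

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}
The function $s\mapsto\tanh^2\sqrt s$ is concave on $[0,\infty)$, because its derivative $(\tanh\sqrt s/\sqrt s)\sech^2\sqrt s$ is decreasing. Jensen's inequality gives $\norm{\tanh\va}\le\sqrt{n_h}\tanh(\norm{\va}/\sqrt{n_h})$ for $\va\in\mathbb{R}^{n_h}$. If $\norm{\h_{t-1}}\le\sqrt{n_h}\xi$, then (\ref{eq:G}) yields
\[
\norm{\h_t}\le\sqrt{n_h}\tanh\big(\lambda\xi+\lambda\sqrt{n_x/n_h}\big)=\sqrt{n_h}\,\xi .
\]
By induction, this holds for all $t$. Hence $|d_t-\hat d_t|\le(1+\xi)\sqrt{n_h}$ and $\ell_t\le2n_h$.

Let a dot denote the derivative in a unit direction $(\dot\W,\dot\U)$, and write $\va_t=\W\h_{t-1}+\U\x_t$. Then
\begin{equation}\label{eq:dot}
\dot\h_t=\diag(\tanh'\va_t)\big(\W\dot\h_{t-1}+\dot\W\h_{t-1}+\dot\U\x_t\big),\qquad \dot\h_0=\mathbf{0} .
\end{equation}
It follows that $\norm{\dot\h_t}\le\lambda\norm{\dot\h_{t-1}}+\sqrt{n_x+n_h\xi^2}$. Thus $\norm{\dot\h_t}\le\sqrt{n_x+n_h\xi^2}/\gamma$ and $\norm{\nabla\ell_t}\le G$.

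Finally, let $s=\sqrt{n_x/n_h}$. Then $G^2=\Theta(n_hn_x\gamma^{-2}(1+\xi^2/s^2))$, and
\[
\lambda s=\gamma\xi+\xi^3/3+\xi^5/5+\cdots .
\]
This gives $\xi\le\min\{s/\gamma,(3s)^{1/3}\}$ and proves the upper estimates. If $s\ge1$ or $\lambda\le1/2$, the minimum in the lemma is at most $4$, and the lower estimate is immediate. Otherwise, either $\xi\ge1/2\ge s^{1/3}/2$, or $\xi<1/2$ and $s/2\le\gamma\xi+\xi^3$. In both cases $\xi\ge\frac14\min\{s/\gamma,s^{1/3}\}$, which proves the lower estimate. \qed

\section{Proof of Theorem~\ref{th:an}}\label{app:an}
Put $b=\sqrt{\gamma/2}<\pi/4$, so that $\rho\sqrt n=b^3$. For real $x$ and $y$, we have $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ and $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$. On the strip $|\operatorname{Im}\zeta|\le b$, the function $\tanh$ is therefore holomorphic, and
\begin{equation}\label{eq:strip}
|\tanh\zeta|\le1,\qquad|\tanh'\zeta|\le\frac1{\cos^2b}\le\frac1{1-b^2}.
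\end{equation}

We claim that on $\Omega$, for all $t\ge1$,
\[
\norm{\operatorname{Im}\va_t}\le b,\qquad\norm{\h_t}\le\sqrt{n_h},\qquad\norm{\operatorname{Im}\h_t}\le\frac b{1-b^2}.
\]
The last two bounds hold for $t=0$. Assume them at time $t-1$. Write the weights as a point of $\K$, which is real, plus a complex perturbation of norm less than $\rho$. Since $\lambda\le(1-b^2)^2$,
\[
\norm{\operatorname{Im}\va_t}\le\frac{\lambda b}{1-b^2}+\rho\sqrt n\le(1-b^2)b+b^3=b .
\]
The other two bounds at time $t$ follow from (\ref{eq:strip}) and $\norm{\operatorname{Im}\h_t}\le\norm{\tanh\va_t-\tanh\operatorname{Re}\va_t}$. This proves the claim, and shows that $\h_t$ is a composition of holomorphic maps.

1) On $\Omega$ we have $\norm{\W}\le\lambda+\rho\le1-3\gamma/4$. For a complex unit direction, (\ref{eq:dot}) and (\ref{eq:strip}) give
\[
\norm{\dot\h_t}\le\frac{(1-3\gamma/4)\norm{\dot\h_{t-1}}+\sqrt n}{1-\gamma/2}.
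\]
This recursion preserves the bound $\norm{\dot\h_t}\le4\sqrt n/\gamma$. Since $|d_t-\vth_t^T\h_t|\le2\sqrt{n_h}$, we obtain $\norm{\nabla f}\le\Lambda$ on $\Omega$. For $\vc\in\K$ and a real unit vector $\vu$, Cauchy's estimate on the disc $|\zeta|<\rho$ now gives
\begin{equation}\label{eq:cauchy}
\nabla f(\vc+\zeta\vu)=\sum_{j\ge0}\g_j\zeta^j,\qquad\norm{\g_j}\le\Lambda\rho^{-j}.
\end{equation}
The case $j=1$ shows that $\norm{\nabla^2f}\le\beta$ on the convex set $\K$.

2) The terms with $j<p$ in (\ref{eq:cauchy}) add up to $\nabla q(\vc+\zeta\vu)$. For $|\zeta|\le s\rho$, the others have total norm at most $\Lambda\sum_{j\ge p}s^j\le2\Lambda s^p$. Integrating from $\vc$ to $\z$, over a length of at most $1/2$, gives the bound on the values.

3) The strip is convex. By (\ref{eq:strip}), each common input multiplies the distance between the two states by at most $(1-3\gamma/4)/(1-\gamma/2)\le1-\gamma/4$. Before these inputs, the distance is at most $2\sqrt{n_h}$. This proves the bound on the states, and it follows that the two losses differ by at most $4n_he^{-\gamma m/4}$ on $\Omega$. Cauchy's estimate gives both bounds on the derivatives. \qed

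\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\emph{Accuracy of the gradients.} Whenever the algorithm evaluates $\nabla q(\y)$, we have $\norm{\y-\vc}\le r\le\rho/2$. Part 2 of Theorem~\ref{th:an} gives $\norm{\nabla q(\y)-\nabla\tilde F_t(\y)}\le2\Lambda(r/\rho)^p\le\epsilon/8$. Each state used in $\tilde F_t$ is either exact or shares its last $m$ inputs with the true state. Part 3 and the choice of $m$ thus give $\norm{\nabla\tilde F_t(\y)-\nabla F_t(\y)}\le\epsilon/8$. Proposition~\ref{pr:step} therefore applies to every step, with $f=F_t$.

\emph{Length of the path.} Every move has length $s>\epsilon/\beta$, so it decreases $F_t$ by at least $\epsilon s/4$. Since $F_t\ge0$, every inner loop terminates. By Lemma~\ref{lem:G}, $F_{t+k}\le F_t+2n_hk/w$ on $\K$. Also, $F_1=0$, and $\y$ does not change between two inner loops. The sum of all decreases is hence at most $(\lceil T/k\rceil-1)2n_hk/w\le2n_hT/w$. The total length $S$ of all moves satisfies
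\begin{equation}\label{eq:length}
S\le\frac{8n_hT}{w\epsilon}=\frac{18n_hT}{kG}.
\end{equation}

\emph{Regret.} When the loop of round $t$ ends, Proposition~\ref{pr:step} gives $\res(F_t;\y^+)\le9\epsilon/4=kG/w$. For $0\le j<k$,
\[
L_{t+j,w}-F_t=\frac1w\Big(\sum_{s=t}^{t+j}\ell_s-\sum_{s=t-w+1}^{t-w+j}\ell_s\Big)
\]
has at most $2k-1$ terms. Lemma~\ref{lem:G} yields $\res(L_{t+j,w};\y^+)\le(3k-1)G/w$, and (\ref{eq:main}) follows from Proposition~\ref{pr:meas}.

\emph{Running time.} There are $\lceil T/k\rceil\le2T/k$ inner loops. Within a loop, the point $\y$ travels a distance greater than $r$ between two calls of \textsc{Build}. We have $1/r=(2/\rho)\big(18\Lambda w/(kG)\big)^{1/p}$. By (\ref{eq:const}) and (\ref{eq:length}), the number of calls is at most
\[
\frac{2T}k+\frac Sr\le\frac{2T}{k}+\frac{36T}{k}\cdot\frac{n_h}{G\rho}\cdot\frac{18\Lambda}{G}\Big(\frac wk\Big)^{1/p}
=O\Big(\frac{DT}{\sqrt\gamma\,k}\Big(\frac wk\Big)^{1/p}\Big).
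\]
By Proposition~\ref{pr:taylor}, one call costs $O((w+m)pDN)$. Since $32n_h/(\rho\epsilon)\le72w\sqrt{8D/\gamma}$, we have $w+m=O(w\gamma^{-1}\log(2D/\gamma))$. All calls together thus cost $O(A_pD(w/k)^{1+1/p}T)$.

The number of times that $\y^+$ is computed is at most
\[
\frac{2T}k+\frac{\beta S}\epsilon=\frac{2T}{k}+\frac{81}{2}\cdot\frac{n_h}{G\rho}\cdot\frac{\Lambda}{G}\cdot\frac{wT}{k^2}
=O\Big(\frac{DwT}{\sqrt\gamma\,k^2}\Big).
\]
Each computation costs $O(DN)$, including the projection, since $n_h\le N$. Their total cost is within the same bound.

\emph{The two special cases.} Part 1 is immediate. In part 2, the inequality $A_p\ge1$ gives $A_p(w/k)^{1+1/p}\le w$ and $3k\le6A_pw^{1/(p+1)}$. If $k>w$, then constant weights have regret at most $G^2T\le k^2G^2T/w^2$. \qed

\section{Proof of Theorem~\ref{th:long}}\label{app:long}
Set $\epsilon=4G/(9w^2)$, $\delta=\epsilon^2/(16\beta)$ and $p=\lceil\log_2(2\Lambda/\delta)\rceil$. By (\ref{eq:const}), we have $\delta\le\epsilon/4$ and $2\le p=O(\log(wD/\gamma))$.

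\emph{The models.} Take a grid of mesh $\rho/\sqrt D$ that covers $[-1,1]^D\supset\K$, and project its points onto $\K$. This gives a set $\mathcal C\subset\K$ of size $(D/\gamma)^{O(D)}$ such that every point of $\K$ is within $\rho/2$ of $\mathcal C$. For each $\vc\in\mathcal C$, the algorithm maintains the Taylor polynomial $q_\vc$ of $F_t$ of degree $p$ at $\vc$. It uses the identity $F_{t+1}=F_t+(\ell_t-\ell_{t-w+1})/w$ and two copies of the recursion in Proposition~\ref{pr:taylor}, one of them delayed by $w-1$ rounds. The centers never move, so each copy makes at most one step per round and no truncation in time is needed. By Theorem~\ref{th:an}, for $\z\in\K$ with $\norm{\z-\vc}\le\rho/2$,
\begin{equation}\label{eq:acc}
|q_\vc(\z)-F_t(\z)|\le\delta,\qquad\norm{\nabla q_\vc(\z)-\nabla F_t(\z)}\le\delta .
\end{equation}

\emph{The search.} For $\vc\in\mathcal C$, a level $v$ and a box $\mathcal B$, consider the system
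\begin{equation}\label{eq:system}
\z\in\K\cap\mathcal B,\qquad\norm{\z-\vc}^2\le\rho^2/4,\qquad q_\vc(\z)\le v .
\end{equation}
We have $\z\in\K$ if and only if there are $n_h\times n_h$ matrices $\mS_1,\mS_2$ with $\W\W^T+\mS_1\mS_1^T=\U\U^T+\mS_2\mS_2^T=\lambda^2\I$. Thus (\ref{eq:system}) amounts to $O(D)$ polynomial conditions of degree at most $p$ in at most $3D$ unknowns. By Renegar's theorem, its solvability can be tested with $(Dp)^{O(D)}$ operations.

Start with $\mathcal B=[-1,1]^D$, and let $v^*$ be the least level at which (\ref{eq:system}) is solvable for some $\vc$. By (\ref{eq:acc}), $|v^*-\min_\K F_t|\le\delta$. Bisection on $[-\delta,2n_h+\delta]$ finds a solvable pair $(\vc,v)$ with $v\le v^*+\delta$. Next, repeatedly halve a longest side of $\mathcal B$ and keep a solvable half, until the diameter is at most $\delta/\Lambda$. The two searches use $O(|\mathcal C|D\log(wD/\gamma))$ tests. Let $\y$ be the projection onto $\K$ of the center of the last box. It is within $\delta/\Lambda$ of a solution of (\ref{eq:system}), so
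\begin{equation}\label{eq:near}
F_t(\y)\le v+2\delta\le\min_\K F_t+4\delta=\min_\K F_t+\frac{\epsilon^2}{4\beta}.
\end{equation}
The algorithm picks $\vc'\in\mathcal C$ within $\rho/2$ of $\y$ and plays $\z_t=\Pi_\K[\y-\nabla q_{\vc'}(\y)/\beta]$. Since $N\le(p+1)^{2D}$, the cost of a round, including the initial construction of $\mathcal C$, is $(D\gamma^{-1}\log(3w))^{O(D)}$.

\emph{The guarantees.} Proposition~\ref{pr:step} applies by (\ref{eq:acc}). If $\beta\norm{\z_t-\y}>\epsilon$, then $F_t(\z_t)<F_t(\y)-\epsilon^2/(4\beta)$, which contradicts (\ref{eq:near}). Hence $\beta\norm{\z_t-\y}\le\epsilon$, and
\[
\res(F_t;\z_t)\le\frac{9\epsilon}4=\frac G{w^2},\qquad
F_t(\z_t)\le\min_\K F_t+\frac{\epsilon^2}{2\beta}\le\min_\K F_t+\frac{n_h}w .
\]
The last inequality uses $G^2/\beta\le\Lambda\rho/16\le n_h$. Since $L_{t,w}=F_t+\ell_t/w$, both claims follow from Lemma~\ref{lem:G} and Proposition~\ref{pr:meas}. \qed

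\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
It suffices to take $\kappa<1/6$ and prove the bound with $1-6\kappa$ in place of $1-\kappa$. We choose an interior point $\z^*$ of $\K$ at which the network is almost as sensitive as possible. We then construct a stream whose window loss is far from stationary outside a small neighborhood of $\z^*$. Inside that neighborhood, the learner pays for the noise in the newest target.

\emph{Step 1: the point $\z^*$.} Let $\one\in\mathbb{R}^{n_x}$ be the all-ones input. By part 3 of Theorem~\ref{th:an}, the states of the run with constant input $\one$ converge uniformly on $\Omega$ to a holomorphic map $\bar\h$. The estimates of that part also hold between $\bar\h$ and any run whose last $m$ inputs equal $\one$. For $\z\in\K$, the vector $\bar\h(\z)$ is the unique solution of $\artanh\h=\W\h+\U\one$. Differentiating this equation gives
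\begin{equation}\label{eq:ift}
\dot{\bar\h}=(\mS-\W)^{-1}(\dot\W\bar\h+\dot\U\one),\qquad\mS=\diag\big((1-\bar h_i^2)^{-1}\big)\succeq\I .
\end{equation}

Choose $0<\tau_1<\dots<\tau_{n_h}<\xi$ and $\lambda'\in(0,\lambda)$, and set
\[
\vb=\artanh\vtau-\lambda'\vtau,\qquad
\z^*=(\W^*,\U^*)=(\lambda'\I,\ \vb\one^T/n_x),\qquad \nu=\sqrt{n_h}-\tau_1 .
\]
The entries of $\vb$ are positive and distinct. By (\ref{eq:G}), they are less than $\lambda\sqrt{n_x/n_h}$ when $\lambda'$ is close enough to $\lambda$. Then $\norm{\U^*}=\norm{\vb}/\sqrt{n_x}<\lambda$, so $\z^*$ is interior to $\K$. We have $\bar\h(\z^*)=\vtau$, and (\ref{eq:ift}) gives
\[
\nu^2\norm{\nabla\bar h_1(\z^*)}^2=\frac{\nu^2\,(n_x+\norm{\vtau}^2)}{\big((1-\tau_1^2)^{-1}-\lambda'\big)^2}.
\]
This tends to $G_0^2$ as $\tau_1\to0$, $\tau_i\to\xi$ for $i\ge2$, and $\lambda'\to\lambda$. We can therefore fix $\vtau$, $\lambda'$ and an open ball $V$ of radius $r_0$ around $\z^*$ such that the concentric ball of radius $2r_0$ lies in $\K$ and
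\begin{equation}\label{eq:sens}
\nu^2\norm{\nabla\bar h_1}^2\ge(1-\kappa)G_0^2\quad\text{on }V.
\end{equation}

\emph{Step 2: a loss that fixes the state.} Fix a positive integer $J$ with $J/(J+n_h-1)>1-\kappa$. Put $\pi_1=J$ and $\pi_i=1$ for $i\ge2$, and let
\[
P(\z)=\frac12\sum_{i=1}^{n_h}\pi_i\big(\bar h_i(\z)-\tau_i\big)^2 .
\]
We claim that $\z\in\K$ and $\gap(P;\z)=0$ imply $\bar\h(\z)=\vtau$.

Write $\h=\bar\h(\z)$, and define $\vv$ by $(\mS-\W^T)\vv=\diag(\pi_i)(\h-\vtau)$. By (\ref{eq:ift}),
\begin{equation}\label{eq:gradP}
\nabla P(\z)=(\vv\h^T,\ \vv\one^T).
\end{equation}
Suppose that $\h\ne\vtau$. Then $\vv\ne\mathbf{0}$, and we put $\vu=-\vv/\norm{\vv}$. A zero gap means that $\z$ maximizes $\vu^T(\W'\h+\U'\one)$ over $(\W',\U')\in\K$. Hence $\W\h=\lambda\norm{\h}\vu$ and $\U\one=\lambda\sqrt{n_x}\,\vu$, so
\begin{equation}\label{eq:bdry}
\va:=\artanh\h=\lambda(\norm{\h}+\sqrt{n_x})\,\vu .
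\end{equation}
In particular, $\h\ne\mathbf{0}$. From $\vu^T\W\h=\lambda\norm{\h}$ and $\norm{\W^T\vu}\le\lambda$, we get $\W^T\vu=\lambda\h/\norm{\h}$.

Let $i$ maximize $|h_i|$. Since $\artanh(y)/y$ increases with $|y|$, we have $\norm{\va}\le(a_i/h_i)\norm{\h}$. Thus $u_i=a_i/\norm{\va}$ has the sign of $h_i$ and satisfies $|u_i|\ge|h_i|/\norm{\h}$. It follows that
\[
\pi_ih_i(h_i-\tau_i)=-\norm{\vv}\Big(S_{ii}u_ih_i-\lambda\frac{h_i^2}{\norm{\h}}\Big)<0,
\]
so $0<h_i<\tau_i<\xi$. Now (\ref{eq:bdry}) and $\norm{\h}\le\sqrt{n_h}h_i$ give
\[
\lambda\sqrt{n_x}=\norm{\va}-\lambda\norm{\h}\le\Big(\frac{a_i}{h_i}-\lambda\Big)\norm{\h}
\le\sqrt{n_h}\,\psi(h_i)<\sqrt{n_h}\,\psi(\xi)=\lambda\sqrt{n_x}.
\]
This contradiction proves the claim.

\emph{Step 3: a loss that fixes the weights.} The functions $s\mapsto\tanh(sb_i)$ are linearly independent on $(0,1]$. Indeed, a linear relation among them extends to all real $s$ by analyticity. Letting $s\to\infty$ shows that its coefficients sum to zero, so the same relation holds among the functions $1-\tanh(sb_i)\sim2e^{-2sb_i}$. These have distinct decay rates, so the relation is trivial. We can therefore choose $s_1,\dots,s_{n_h}\in(0,1]$ such that the vectors $\vf_j=\tanh(s_j\vb)$ form a basis of $\mathbb{R}^{n_h}$. Define
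\[
Q_1(\z)=\frac12\norm{\tanh\U-\tanh\U^*}_F^2,\qquad
Q_2(\z)=\frac12\sum_{j=1}^{n_h}\norm{\tanh\big(\W\tanh(s_j\U\one)\big)-\tanh(\W^*\vf_j)}^2,
\]
where $\tanh$ acts entrywise on matrices. We claim that for some $\delta\in(0,1]$, the function $Q=Q_1+\delta Q_2$ satisfies
\begin{equation}\label{eq:star}
\ip{\nabla Q(\z)}{\z-\z^*}>0\qquad\text{for all }\z\in\K\setminus\{\z^*\}.
\end{equation}

Let $X=\norm{\W-\W^*}_F$ and $Y=\norm{\U-\U^*}_F$. Below, $c$, $C$ and $C'$ are positive constants independent of $\z$. For $a$ and $a'$ in a bounded set,
\begin{equation}\label{eq:mono}
(\tanh a-\tanh a')\tanh'(a)\,(a-a')\ge c\,(a-a')^2 .
\end{equation}
This gives $\ip{\nabla Q_1(\z)}{\z-\z^*}\ge cY^2$. Write $Q_2=\frac12\norm{\Phi}^2$, where the smooth map $\Phi$ lists the residuals and $\Phi(\z^*)=\mathbf{0}$. With $\z^\circ=(\W,\U^*)$, we have, uniformly on $\K$,
\[
\Phi(\z)=\Phi(\z^\circ)+O(Y),\qquad\Phi'(\z)(\z-\z^*)=\Phi'(\z^\circ)(\z^\circ-\z^*)+O(Y).
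\]
Both main terms are $O(X)$. By (\ref{eq:mono}), their inner product is at least $c\sum_j\norm{(\W-\W^*)\vf_j}^2$. After decreasing $c$, this is at least $cX^2$, since the $\vf_j$ form a basis. Therefore
\[
\ip{\nabla Q_2(\z)}{\z-\z^*}\ge cX^2-C(XY+Y^2)\ge\tfrac c2X^2-C'Y^2 ,
\]
and any positive $\delta<\min\{1,c/C'\}$ gives (\ref{eq:star}).

\emph{Step 4: combining the two losses.} We claim that there are $\omega,\alpha_0>0$ such that
\begin{equation}\label{eq:gap}
\gap(P+\alpha Q;\z)\ge\omega\alpha\qquad\text{for all }\alpha\in(0,\alpha_0]\text{ and }\z\in\K\setminus V .
\end{equation}
Otherwise, by compactness, there are $\alpha_j\to0$ and points $\y_j\to\y$ in $\K\setminus V$ with $\gap(P+\alpha_jQ;\y_j)=o(\alpha_j)$. By continuity, $\gap(P;\y)=0$. Step 2 then gives $\h^{(j)}:=\bar\h(\y_j)\to\vtau$. Define
\[
\y_j'=\Big(\W^*,\ \big(\artanh\h^{(j)}-\W^*\h^{(j)}\big)\one^T/n_x\Big).
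\]
Then $\y_j'\to\z^*$, so $\y_j'\in\K$ for large $j$. The linear map $(\W,\U)\mapsto\W\h^{(j)}+\U\one$ takes the value $\artanh\h^{(j)}$ at both $\y_j$ and $\y_j'$. By (\ref{eq:gradP}), $\ip{\nabla P(\y_j)}{\y_j-\y_j'}=0$. Hence
\[
\ip{\nabla Q(\y_j)}{\y_j-\y_j'}\le\gap(P+\alpha_jQ;\y_j)/\alpha_j\to0 .
\]
In the limit, $\ip{\nabla Q(\y)}{\y-\z^*}\le0$, which contradicts (\ref{eq:star}).

\emph{Step 5: the stream.} Call a round \emph{silent} if $\vth_t=\mathbf{0}$ and $d_t=0$, so that its loss vanishes. For a large integer $m$, the stream repeats a period made of the following segments.
\begin{itemize}
\item The first segment has input $\one$ throughout and opens with $m$ silent rounds. These are followed by $Jm^2$ \emph{probe} rounds with $\vth_t=\e_1$ and $d_t=\tau_1+\nu\sigma_t$. The $\sigma_t$ are uniform signs, independent across all rounds and periods. Then, for each $i\ge2$, there are $m^2$ rounds with $\vth_t=\e_i$ and $d_t=\tau_i$.
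\item For each $i\le n_h$ and $j\le n_x$, there are $m$ silent rounds with input $\mathbf{0}$, and then a round with $(\x_t,\vth_t,d_t)=(\e_j,\e_i,\tanh U^*_{ij})$.
\item For each $i,j\le n_h$, there are $m$ silent rounds with input $\mathbf{0}$, one silent round with input $s_j\one$, and then a round with $(\x_t,\vth_t,d_t)=(\mathbf{0},\sqrt\delta\,\e_i,\sqrt\delta\tanh((\W^*\vf_j)_i))$.
\end{itemize}
All these data are admissible. From now on, the constants in $O(\cdot)$ do not depend on $m$, $w$, $t$, $\z$ or the signs. The period has length $B=(J+n_h-1)m^2+O(m)$.

We apply part 3 of Theorem~\ref{th:an}. In the first segment, we compare the state with $\bar\h$. In every other segment, we compare it with the run that starts at the beginning of that segment, whose final loss is exactly one scalar term of $Q$. The loss gradients of one period therefore add up to
\begin{equation}\label{eq:period}
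\nabla(m^2P+Q)-\nu\Big(\sum\sigma_s\Big)\nabla\bar h_1+O(Be^{-\gamma m/4})\qquad\text{on }\K,
\end{equation}
where the sum runs over the probe rounds of the period. We fix $m$ so large that the following hold.
\begin{itemize}
\item We have $m^{-2}\le\alpha_0$, and the error term in (\ref{eq:period}) has norm at most $\omega/(2\operatorname{diam}\K)$.
\item The probe rounds make up a fraction of at least $1-\kappa$ of the period.
\item In each probe round, $\nu^2\norm{\nabla h_{t,1}}^2\ge(1-2\kappa)G_0^2$ on $V$, where $h_{t,1}$ is the first entry of $\h_t$. This is possible by (\ref{eq:sens}).
\end{itemize}

\emph{Step 6: the regret.} Let $w$ be large, and let $t\ge\kappa w$ be a probe round. Let $\Sigma_t$ be the sum of the signs of the probe rounds in $[t-w+1,t-1]$. By Chebyshev's inequality, the event $|\Sigma_t|\le w^{2/3}$ has probability at least $1-w^{-1/3}\ge1-\kappa$. Condition on the learner's randomness and on the signs before round $t$, and suppose that this event holds. Then $\z_t$ is fixed and $\sigma_t$ is uniform.

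Suppose first that $\z_t\notin V$. The rounds of the window with positive index consist of $M\ge\kappa w/(2B)$ full periods and fewer than $2B$ other rounds. By (\ref{eq:gap}), $\gap(m^2P+Q;\z_t)\ge\omega$. Summing (\ref{eq:period}) gives, for large $w$,
\[
\gap(L_{t,w};\z_t)\ge\frac1w\Big(\frac{M\omega}2-O(w^{2/3}+B)\Big)\ge\frac{\kappa\omega}{8B}.
\]
By Proposition~\ref{pr:meas} and Lemma~\ref{lem:G}, the regret of this round is at least a positive constant independent of $w$. For large $w$, it exceeds $G_0^2/w^2$.

Suppose next that $\z_t\in V$, and put $\g=\nabla L_{t,w}(\z_t)$. If $\z_t-\eta\g\in\K$, the projected gradient equals $\g$. Otherwise, the projection lies on the boundary of $\K$, at distance at least $r_0$ from $\z_t$. The regret of the round is thus at least $\min\{\norm{\g}^2,r_0^2/\eta^2\}$. The two possible values of $\g$ have the form $\g_0\pm\nu\nabla h_{t,1}(\z_t)/w$, so the mean of $\norm{\g}^2$ is at least $(1-2\kappa)G_0^2/w^2$. The conditional expected regret of the round is therefore at least
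\[
\min\Big\{\frac{(1-2\kappa)G_0^2}{w^2},\ \frac{r_0^2}{2\eta^2}\Big\},
\]
and for large $w$ the first term is the smaller one.

Each probe round $t\ge\kappa w$ thus contributes at least $(1-3\kappa)G_0^2/w^2$ in expectation. For $T\ge w$ and large $w$, the number of these rounds is at least $(1-\kappa)\big((1-\kappa)T-2B-1\big)\ge(1-3\kappa)T$. Since $(1-3\kappa)^2\ge1-6\kappa$, the proof is complete. \qed

\section{Proof of Theorem~\ref{th:wogd}}\label{app:wogd}
We hold the iterate behind a barrier while a slope builds up on the other side. Write $u\in[-\lambda,\lambda]$ for the scalar weight $\U$. Divide time into phases of $w$ rounds, whose types alternate as $0,1,0,1,\dots$. The construction has parameters $\kappa\in(0,1)$ and $m\in\mathbb{N}$. If $m$ does not divide $t$, let $x_t=d_t=\vartheta_t=0$. Otherwise, let $\vartheta_t=\kappa$, with $(x_t,d_t)=(1,-1)$ in phases of type $0$ and $(x_t,d_t)=(1/2,1)$ in phases of type $1$.

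When $m$ divides $t$, part 3 of Theorem~\ref{th:an} shows that $h_t$ and its gradient are within $O(e^{-\gamma m/4})$ of those of $\tanh(x_tu)$. Let $t$ be the $j$th round of a phase of type $1$, and put $s_t=j/w$. Uniformly on $\K$, with constants that depend only on $\lambda$,
\begin{equation}\label{eq:phi}
\frac{\partial L_{t,w}}{\partial u}=\frac\kappa m\Big(\phi(s_t,u)+O\big(\kappa+e^{-\gamma m/4}+m/w\big)\Big),\qquad
\phi(s,u)=(1-s)\sech^2u-\frac s2\sech^2\frac u2 .
\end{equation}
The function $\phi$ decreases in $s$. It is positive on $[0,0.1]\times[-1,1]$ and negative on $[0.9,1]\times[-1,1]$, because $\sech^21>0.4$. We have $\phi(2/3,u)<0$ for $u\ne0$, so there is $s_0\in(1/2,2/3)$ with $\phi<0$ on $[s_0,1]\times[\lambda/4,\lambda/2]$. Since $\phi(s_0,0)=1-3s_0/2>0$, there is $a\in(0,\lambda/8)$ with $\phi>0$ on $[0,s_0]\times[-a,0]$.

Let $2c_0>0$ be the minimum of $|\phi|$ on these four rectangles. Choose $\kappa$ small, then $m$ large, and then $w$ large, so that the error term in (\ref{eq:phi}) is at most $c_0$ and $\eta|\partial L_{t,w}/\partial u|<a$. On each rectangle, the derivative then has the sign of $\phi$ and magnitude at least $\kappa c_0/m$.

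Consider a complete phase of type $1$. For large $w$, its first tenth drives $u_t$ to $-\lambda$. While $s_t\le s_0$, the iterate decreases when it is in $[-a,0]$, and it cannot jump over this interval. Hence $u_t\le0$ in the first round with $s_t>s_0$. The last tenth of the phase drives $u_t$ to $\lambda$. All steps are shorter than $\lambda/8$, so some round of the phase has $s_t>s_0$ and $u_t\in[\lambda/4,\lambda/2]$. In that round, the projection does not act on $u$, and the regret is at least $(\kappa c_0/m)^2$. There are $\lfloor T/(2w)\rfloor\ge T/(4w)$ such phases, which proves the theorem. \qed

\end{document}
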